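# Sharp thresholds for estimating two-dimensional chirps in Gaussian noise from the row and column Gram matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The row–column method of Grover, Kundu and Mitra estimates the non-linear parameters of a two-dimensional (2-D) chirp from an $M\times N$ data matrix $Y$ through the Gram matrices $YY^\top$ and $Y^\top Y$. We determine how weak a signal any estimator based on these matrices can handle. We assume i.i.d. Gaussian errors of known variance, a fixed number of components, polynomially related dimensions $M\le N$, and non-linear parameters outside a null set. The two matrices determine $Y$ up to $M$ signs. Yet they require signal energy of order $\sqrt{M\log N}$, while the full data allow detection at order $\log N$. We find the exact constants. For one component, the row–column criteria attain the best threshold possible when each matrix is used separately, and for $M=N$ joint use halves this threshold. Several components with energies of the critical order help one another. Away from an explicit boundary, we identify exactly which of them can be recovered, and we show that the others leave no detectable trace.

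## 1 Introduction

We consider observations from the 2-D chirp model

$$
y(m,n)=\sum_{k=1}^p\{A_k\cos\phi_k(m,n)+B_k\sin\phi_k(m,n)\}+X(m,n),\qquad 1\le m\le M,\ 1\le n\le N,
$$

where $\phi_k(m,n)=\alpha_km+\beta_km^2+\gamma_kn+\delta_kn^2$ and the errors have variance $\sigma^2$. The non-linear parameters $\xi_k=(\alpha_k,\beta_k)$ and $\eta_k=(\gamma_k,\delta_k)$ lie in $(0,\pi)^2$. In matrix form, $Y=S+X$ with $S=S_1+\dots+S_p$. We call

$$
\nu_k=MN(A_k^2+B_k^2)/(4\sigma^2)
$$

the *strength* of component $k$. It is about half the energy of $S_k/\sigma$. The components are ordered so that $\nu_1\ge\dots\ge\nu_p$.

Least squares estimation for such models was studied by Lahiri and Kundu [11], and its periodogram version by Grover et al. [7]. Both need a four-dimensional search. Grover, Kundu and Mitra [8] replaced it by two planar searches. Let $Z_L(\xi)$ be the $L\times2$ matrix with rows $(\cos(\alpha t+\beta t^2),\sin(\alpha t+\beta t^2))$, and let $P_L(\xi)$ project on its column space. Their two criteria can be written as

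$$
R^{(1)}(\xi)=\operatorname{tr}[(\mathbf I-P_M(\xi))YY^\top],\qquad
R^{(2)}(\eta)=\operatorname{tr}[(\mathbf I-P_N(\eta))Y^\top Y].
$$

For one component with fixed amplitudes, they showed that the minimisers have the asymptotic distribution of the least squares estimators.

Shukla et al. [12] later treated a phase with a product term by fitting each row and column separately, again with fixed amplitudes. Do et al. [5] gave a linear-time estimator that is efficient at high signal-to-noise ratio. Wei et al. [13] analysed the threshold of a particular 1-D estimator. For random low-rank signals, El Alaoui and Jordan [6] obtained detection limits when all of $Y$ is observed. We know of no threshold result for the experiment in which the pair $(YY^\top,Y^\top Y)$ is observed.

This pair determines $Y$ up to the signs attached to its singular values, a fact used in the study of Gram mates [10]. One might therefore hope that a better use of the pair would match least squares for weak signals too. We show that it cannot, and we find the exact room for improvement. For $M\le N$, put

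$$
\nu_{\rm col}=\sqrt{6N\log M},\qquad \nu_{\rm row}=\sqrt{6M\log N},\qquad
\nu_*=\sqrt{\frac{3MN\log(MN)}{2(M+N)}} .
$$

Since $M\log N\le N\log M$ for $3\le M\le N$,

$$
\nu_*^2\le\tfrac32N\log M,\qquad \nu_*^2\le3M\log N. \tag{1}
$$

In particular $\nu_*\le\nu_{\rm col}/2$, with equality for $M=N$.

For Gaussian errors, polynomially related $M$ and $N$, and almost all non-linear parameters, we prove the following.

1. For one component, the sharp threshold is $\nu_{\rm col}$ if only $YY^\top$ is used and $\nu_{\rm row}$ if only $Y^\top Y$ is used. The criteria of [8], minimised over a grid, attain these thresholds.
2. If both matrices are used, a component of strength $x\nu_*$, with $x$ fixed, is undetectable for $x<1$ and can be recovered for $x>1$.
3. Suppose that $\nu_k/\nu_*\to x_k<\infty$ and that
$$
f(k)=\sum_{j=1}^k\{x_j(x_1+\dots+x_j)-1\},\qquad 0\le k\le p, \tag{2}
$$
has a unique maximiser $r$. Then the $r$ strongest components can be recovered from the pair, and the others cannot be detected.

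Section 2 gives the main tool, a Gaussian approximation to the likelihood of the pair. Sections 3 and 4 treat one and several components, and Section 5 discusses the scope of the results. The proofs are in the appendices. The lower bounds use the truncated second moment method, as in [3]. The competition between subsets of components in (2) resembles that in Derrida's generalised random energy model [4].

## 2 Preliminary Results

**Assumption 1.** The errors are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma$ known, and $p$ is fixed. Further, $N\to\infty$ and $N^{c_0}\le M\le N$ for a fixed $c_0>0$.

We take $\sigma=1$ and allow the amplitudes to depend on $N$. We write $\|\cdot\|$ for the Frobenius norm, $\ell=\log N$ and $\omega=1/M+1/N$. Constants $c,C>0$ may change from line to line. A quantity is $O(N^{-\infty})$ if it is $O(N^{-a})$ for every $a$. The law of $F+X$ is $\mathbb P_F$. We put $S_K=\sum_{k\in K}S_k$ and $[k]=\{1,\dots,k\}$.

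### 2.1 Correlations between chirps

Regard $\xi=(\alpha,\beta)$ as a point of the torus $(\mathbb R/2\pi\mathbb Z)^2$, and define

$$
\Psi_L(\xi)=\frac1L\sum_{t=1}^Le^{i(\alpha t+\beta t^2)},\qquad
\kappa_L=(\log L)^{-2},\qquad \Omega_L=\{\xi:|\Psi_L(\xi)|>\kappa_L\}.
$$

Put $\kappa=\kappa_M$. The grid $\mathcal G_L$ consists of the points of $[0,\pi]^2$ whose coordinates are multiples of $\kappa_L/(4L)$ and $\kappa_L/(4L^2)$ respectively. It has at most $L^3(\log L)^C$ points.

**Lemma 1.** For large $L$, every translate of $\Omega_L$ contains at most $(\log L)^C$ points of $\mathcal G_L$. The set $\Omega_L-\Omega_L$, which contains $\Omega_L$, has area at most $(\log L)^CL^{-3}$.

**Proof.** See Appendix A. ∎

Call the non-linear parameters *generic* if the $2p$ points $\pm\xi_1,\dots,\pm\xi_p$ have all pairwise differences outside $\Omega_M-\Omega_M$, and the same holds for the points $\pm\eta_k$ and $\Omega_N-\Omega_N$.

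**Assumption 2.** The non-linear parameters are generic for all large $N$.

By Lemma 1 and the Borel–Cantelli lemma, this excludes only a Lebesgue null set.

Let $U_\xi=\sqrt{2/M}\,Z_M(\xi)$ and $V_\eta=\sqrt{2/N}\,Z_N(\eta)$. Write $U_k,V_k$ for their values at $\xi_k,\eta_k$. The addition formulae give $S_k=\sqrt{\nu_k}\,U_kC_kV_k^\top$ with $C_k$ orthogonal, and

$$
\|U_\xi^\top U_{\xi'}\|^2=2|\Psi_M(\xi-\xi')|^2+2|\Psi_M(\xi+\xi')|^2. \tag{3}
$$

The eigenvalues of $U_\xi^\top U_\xi$ are $1\pm|\Psi_M(2\xi)|$.

We say that $\xi$ and $\xi'$ *overlap* if $\xi-\xi'$ or $\xi+\xi'$ lies in $\Omega_M$. Otherwise $\|U_\xi^\top U_{\xi'}\|\le2\kappa$. For generic parameters, the columns of $U_1,\dots,U_p$ are orthonormal up to $O(\kappa)$. Moreover, for any $\xi$, at most one of the $2p$ points $\xi\pm\xi_k$ lies in $\Omega_M$. The same definitions and facts apply to $\eta$.

The column space of $Z_L(\xi)$ is unchanged by $\xi\mapsto-\xi$ and by $\xi\mapsto\xi+(\pi,\pi)$. We therefore measure errors by

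$$
d_L(\xi,\xi')=\min\{L|\alpha-\epsilon\alpha'-\pi a|+L^2|\beta-\epsilon\beta'-\pi b|\},
$$

where the minimum is over $\epsilon=\pm1$ and integers $a\equiv b\pmod 2$.

**Lemma 2.** Under Assumption 2, let $\xi$ depend on $N$, and suppose that the columns of $U_\xi$ are at distance $o(1)$ from the span of $U_1,\dots,U_p$. Then, for large $N$, $\xi$ overlaps exactly one $\xi_k$, and $d_M(\xi,\xi_k)\to0$. The same holds for $\eta$.

**Proof.** See Appendix A. ∎

### 2.2 The likelihood of the two Gram matrices

Let $Y=\sum_{i=1}^Ms_iu_iv_i^\top$ be a singular value decomposition.

**Lemma 3.** The law of $(YY^\top,Y^\top Y)$ under $\mathbb P_F$ has the following density with respect to its law under $\mathbb P_0$:

$$
L_F=e^{-\|F\|^2/2}\prod_{i=1}^M\cosh(s_iu_i^\top Fv_i).
$$

**Proof.** The $s_i$ are almost surely distinct and positive, so the pair determines $s_i$, $\pm u_i$ and $\pm v_i$. Hence $L_F$ is a function of the pair. Multiplying the terms $s_iu_iv_i^\top$ by signs preserves both the pair and $\mathbb P_0$. Averaging the full likelihood ratio $\exp(\operatorname{tr}F^\top Y-\|F\|^2/2)$ over these signs gives $L_F$. ∎

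We split the quadratic part of $\log L_F$ into a column term, a row term and an interaction:

$$
\begin{aligned}
T(F)&=\tfrac12\sum_is_i^2(u_i^\top Fv_i)^2-\tfrac12\|F\|^2,&
T_1(F)&=\frac{\|F^\top Y\|^2}{2N}-\tfrac12\|F\|^2,\\
T_2(F)&=\frac{\|YF^\top\|^2}{2M}-\tfrac12\|F\|^2,&
T_3(F)&=T(F)-T_1(F)-T_2(F).
\end{aligned}
$$

Their approximate covariances will be

$$
\Gamma_1(F,F')=\frac{\|F^\top F'\|^2}{2N},\qquad
\Gamma_2(F,F')=\frac{\|F'F^\top\|^2}{2M},
$$

$$
\Gamma_3(F,F')=\frac\omega2\big\{(\operatorname{tr}F^\top F')^2+\operatorname{tr}[(F^\top F')^2]\big\}.
$$

Put $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$, and abbreviate $\Gamma(F,F)$ to $\Gamma(F)$, and likewise for $\Gamma_a$.

Fix any constant $C_0$. A non-random matrix $F$ is *admissible* if its rank is at most $C_0$ and $\|F\|^2\le C_0\nu_*$. A *combination* $\mathcal T$ is a formal sum of at most $C_0$ terms $c\,T_a(F)$, with $|c|\le C_0$ and $F$ admissible. Define a bilinear form on combinations by

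$$
\langle T_a(F),T_b(F')\rangle=1_{\{a=b\}}\Gamma_a(F,F'),\qquad |\mathcal T|^2=\langle\mathcal T,\mathcal T\rangle .
$$

The form is positive semi-definite; for $\Gamma_3$ this follows from (6) below. Since $\nu_*^2\asymp M\ell$, we have $|\mathcal T|^2=O(\ell)$.

**Proposition 1.** Let Assumption 1 hold, and take at most $C_0$ admissible matrices. On an extension of the probability space, there is an event $\mathcal H$ with $\mathbb P_0(\mathcal H^c)=O(N^{-\infty})$ such that

$$
\log L_F=T(F)-\tfrac12\Gamma(F)+o(1)\ \text{ on }\mathcal H,\qquad
\mathbb E_0[e^{\mathcal T}1_{\mathcal H}]=\exp\{\tfrac12|\mathcal T|^2+o(1)\}.
$$

Here $F$ is any of these matrices and $\mathcal T$ is any combination formed from them. The error bounds are non-random and depend only on $c_0$, $C_0$ and $N$.

**Proof.** See Appendix A. ∎

## 3 One-Component 2-D Chirp Model

### 3.1 Methodology

Let $\tilde\xi$ minimise $R^{(1)}$ over the points of $\mathcal G_M$ with $|\Psi_M(2\xi)|\le1/2$. This restriction keeps $Z_M(\xi)$ well conditioned. Define $\tilde\eta$ from $R^{(2)}$ in the same way. These are the estimators of [8], computed on a grid.

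We define the joint estimator at once for any number of components. Fix an integer $q_0$ and a number $x_0$. A *candidate of order* $q$, where $0\le q\le q_0$, is a sum $F$ of $q$ chirps. Each chirp has $\xi\in\mathcal G_M$, $\eta\in\mathcal G_N$, and amplitudes such that $\sqrt{MN/(4\nu_*)}\,(A,B)$ is a point of $\kappa\mathbb Z^2$ of squared length at most $x_0$. Let $\hat S$ be a candidate maximising

$$
\log L_F-q\{3\log(MN)+\ell^{3/4}\}. \tag{4}
$$

Denote its order by $\hat q$ and its non-linear parameters by $\hat\xi_k,\hat\eta_k$. The penalty is of the familiar minimum description length type. By Lemma 3, $\hat S$ depends only on the two Gram matrices.

For the lower bounds, draw the non-linear parameters from a fixed prior with a bounded density, and treat the amplitudes as known. We call a statistic *uninformative* if, for every such prior, the total variation distance between its law and its law under pure noise tends to zero.

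An uninformative statistic cannot detect the signal. Nor can it distinguish priors supported on two different small boxes. It therefore gives no estimator that is consistent for almost every parameter value, even up to the symmetries in $d_L$.

### 3.2 Thresholds

**Theorem 1.** Let Assumption 1 hold, and fix $\varepsilon\in(0,1)$.

(a) If $\nu_1\le(1-\varepsilon)\nu_{\rm col}$, then $YY^\top$ is uninformative. This part holds for every fixed $p$.

(b) If $p=1$, Assumption 2 holds and $\nu_1\ge(1+\varepsilon)\nu_{\rm col}$, then $d_M(\tilde\xi,\xi_1)\to0$ in probability.

The corresponding statements hold for $Y^\top Y$, $\tilde\eta$ and $\nu_{\rm row}$.

**Proof.** See Appendix B. ∎

**Theorem 2.** Let Assumption 1 hold with $p=1$, and let $\nu_1/\nu_*\to x<\infty$.

(a) If $x<1$, then $(YY^\top,Y^\top Y)$ is uninformative.

(b) If $1<x<x_0$, $q_0\ge1$ and Assumption 2 holds, then $\mathbb P_S(\hat q=1)\to1$, and $d_M(\hat\xi_1,\xi_1)+d_N(\hat\eta_1,\eta_1)\to0$ in probability.

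**Proof.** This is the case $p=1$ of Theorems 3 and 4 below. ∎

The factor two for $M=N$ has a simple explanation. For one chirp, $\Gamma_1(S):\Gamma_2(S):\Gamma_3(S)$ tends to $1:1:6$. Three quarters of the information thus lies in the interaction, which neither $R^{(1)}$ nor $R^{(2)}$ sees. Joint use multiplies the information by eight and doubles the logarithm of the number of hypotheses. The information is quadratic in $\nu_1$, so the threshold is halved.

## 4 Multiple-Component 2-D Chirp Model

**Assumption 3.** For each $k$, $\nu_k/\nu_*\to x_k\in[0,\infty)$. The function $f$ in (2) has a unique maximiser $r\in\{0,\dots,p\}$.

### 4.1 Lower bound

**Theorem 3.** Let Assumptions 1 and 3 hold. Fix the non-linear parameters of the first $r$ components so that they satisfy Assumption 2. Draw those of the other components from a fixed prior with a bounded density. Then the total variation distance between the resulting law of $(YY^\top,Y^\top Y)$ and its law under $\mathbb P_{S_{[r]}}$ tends to zero.

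**Proof.** See Appendix C. ∎

Thus the last $p-r$ components are undetectable even when the first $r$ are known.

### 4.2 Consistency

**Theorem 4.** Let Assumptions 1–3 hold, with $q_0\ge p$ and $x_0>x_1$. Then $\mathbb P_S(\hat q=r)\to1$. If $r\ge1$, then after relabelling the fitted components,

$$
\max_{k\le r}\{d_M(\hat\xi_k,\xi_k)+d_N(\hat\eta_k,\eta_k)\}\to0,\qquad
\min_\pm\frac{\|\hat S\pm S_{[r]}\|}{\|S_{[r]}\|}\to0
$$

in probability.

**Proof.** See Appendix C. ∎

The overall sign cannot be recovered, since $Y$ and $-Y$ have the same Gram matrices.

### 4.3 Examples

All components share the same $M$ unknown signs, and each carries some information about them. This is why they help one another.

* Let $(x_1,x_2)=(0.9,0.8)$. Either component alone is undetectable from the pair. However, $f(1)=-0.19$ and $f(2)=0.17$, so both are recovered when they occur together.
* Let $(x_1,x_2)=(5,0.2)$. Then $r=2$, and the second component is recovered at one fifth of the one-component threshold.
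* Let all $x_k$ equal $x$. Then $f(k)=x^2k(k+1)/2-k$ is convex. Hence $r=0$ if $x^2<2/(p+1)$, and $r=p$ if $x^2>2/(p+1)$.

Theorem 1(a) shows that a single Gram matrix gains nothing of this kind. In the last example with $M=N$, the first stage of the sequential method of [8] therefore needs a strength at least $\sqrt{2(p+1)}$ times the joint threshold, asymptotically.

## 5 Concluding Remarks

For one component, the criteria of [8] have the best possible threshold among methods that treat the two Gram matrices separately. When $M\asymp N$, joint treatment improves the constant by an exactly known amount, but it cannot improve the order. By comparison, the full periodogram has noise maximum $O(\log N)$ on $\mathcal G_M\times\mathcal G_N$ with high probability, by a union bound. It therefore detects the signal once $\nu_1\ge C\log N$. The $M$ lost signs cost a factor of order at least $\sqrt{M/\log N}$.

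The results have the following limits.

* The lower bounds concern the Gram matrices of the original data. They do not cover methods that return to $Y$, such as the column-by-column fits of [12] or the subtraction steps of [8].
* The estimator (4) is an exhaustive search and does not retain the speed of [8].
* When $N/M\to\infty$, we have not analysed joint estimation in the range $\nu_*\ll\nu_1\le\nu_{\rm col}$.
* The constants are asymptotic. They should not be read as predictions for $100\times100$ images, where $\sqrt{M/\log N}$ is still small.

## Appendix A

**Proof of Lemma 1.** The system $\sum_{j\le3}t_j=\sum_{j\le3}t_j'$, $\sum_{j\le3}t_j^2=\sum_{j\le3}t_j'^2$ has $O(L^3\log L)$ solutions in $[L]^6$; see [2]. Hence $\int|\Psi_L|^6=O(L^{-3}\log L)$.

Tile the torus by rectangles whose sides are at most, and comparable to, the grid spacings. On each rectangle, $\Psi_L$ varies by at most $\kappa_L/2$. Every rectangle meeting $\Omega_L$ thus lies in $\{|\Psi_L|>\kappa_L/2\}$. By Markov's inequality there are $O(\kappa_L^{-8}\log L)$ such rectangles. Both claims follow. ∎

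**Proof of Lemma 2.** Since $\|U_\xi\|^2=2$, the hypothesis and (3) give $\sum_{k,\pm}|\Psi_M(\xi\pm\xi_k)|^2\to1$. All terms but one are at most $\kappa^2$, so that term tends to one.

It remains to consider $(\alpha,\beta)$ with $|\Psi_M(\alpha,\beta)|\to1$. Write $e^{i(\alpha m+\beta m^2)}=z+\rho(m)$, where $|z|=1$ and $\tau^2=M^{-1}\sum_m|\rho(m)|^2\to0$. Taking second differences of the phase and averaging over $m\le M/2$ gives

$$
|e^{2i\beta hh'}-1|=O(\tau),\qquad 1\le h,h'\le M/4.
$$

Let $|t|_{\mathbb T}$ be the distance from $t$ to $2\pi\mathbb Z$. If $|jt|_{\mathbb T}\le\delta\le1/2$ for $1\le j\le J$, induction gives $|jt|_{\mathbb T}=j|t|_{\mathbb T}$, and so $|t|_{\mathbb T}\le\delta/J$. Applying this in $h$ and then in $h'$ gives $\beta=\pi b+O(\tau/M^2)$ for an integer $b$.

The phase is now $(\alpha-\pi b)m+O(\tau)$ modulo $2\pi$. First differences give $|\alpha-\pi b|_{\mathbb T}=O(\tau/M)$ in the same way. ∎

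**Proof of Proposition 1.** We work under $\mathbb P_0$. Write $Z=O_\prec(z)$ if $\mathbb P_0(|Z|>N^\epsilon z)=O(N^{-\infty})$ for every $\epsilon>0$. A polynomial $Z$ of degree $d$ in Gaussian variables satisfies $\|Z\|_{L^t}\le(t-1)^{d/2}\|Z\|_{L^2}$ for $t\ge2$ [9, Chapter 5]. A polynomial of bounded degree is therefore $O_\prec$ of its $L^2$ norm.

*Step 1: the singular values.* Put $w_i=s_i^2/(MN)$ for $i\le M$, and $w_i=0$ for $M<i\le N$. Call $w$ *regular* if

$$
\max_iw_i\le9/M,\qquad \Big|\sum_iw_i-1\Big|\le\ell^2/M,\qquad \Big|\sum_iw_i^2-\omega\Big|\le\ell^2M^{-3/2}.
$$

The functions $\max_i s_i$, $(\sum s_i^2)^{1/2}$ and $(\sum s_i^4)^{1/4}$ are 1-Lipschitz in $Y$. Also $\mathbb E_0\max_i s_i\le2\sqrt N$, $\mathbb E_0\sum s_i^2=MN$ and $\mathbb E_0\sum s_i^4=MN(M+N+1)$. By Gaussian concentration, $w$ is regular with probability $1-O(N^{-\infty})$.

We condition on a regular $w$. Up to errors $O(\ell^2M^{-3/2})$,

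$$
\sum_{i\le M}(w_i-1/M)^2=1/N,\qquad\sum_{i\le N}(w_i-1/N)^2=1/M,\qquad\sum_iw_i^2=\omega. \tag{5}
$$

*Step 2: the singular vectors.* Choose matrices $E_1,E_2$, each with a bounded number $d$ of orthonormal columns, such that every given matrix has the form $F=E_1DE_2^\top$. Then $\|D\|=O_\prec(M^{1/4})$.

We may take $(u_i)$ to be a Haar basis of $\mathbb R^M$, and $(v_i)$ to be the first $M$ vectors of a Haar basis of $\mathbb R^N$. These bases are independent of each other and of $w$. Hence we may write

$$
E_1^\top u_i=M^{-1/2}(\mathbf I+\Delta_1)^{-1/2}g_i,\qquad
E_2^\top v_i=N^{-1/2}(\mathbf I+\Delta_2)^{-1/2}h_i .
$$

Here $g_1,\dots,g_M,h_1,\dots,h_N$ are independent standard Gaussian vectors in $\mathbb R^d$, and

$$
G_i=g_ig_i^\top-\mathbf I,\quad H_i=h_ih_i^\top-\mathbf I,\quad
\Delta_1=\frac1M\sum_{i\le M}G_i,\quad \Delta_2=\frac1N\sum_{i\le N}H_i.
$$

Both $\Delta_1$ and $\Delta_2$ are $O_\prec(M^{-1/2})$. It follows that

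$$
t_i:=s_iu_i^\top Fv_i=\sqrt{w_i}\,g_i^\top\tilde Dh_i,\qquad
\tilde D=(\mathbf I+\Delta_1)^{-1/2}D(\mathbf I+\Delta_2)^{-1/2}=D+O_\prec(M^{-1/4}).
$$

*Step 3: the quadratic terms.* We have

$$
(g_i^\top Dh_i)^2=\|D\|^2+\operatorname{tr}(DD^\top G_i)+\operatorname{tr}(D^\top DH_i)+\operatorname{tr}(D^\top G_iDH_i).
$$

Summing the last three terms with weights $w_i$ gives a quadratic form in $D$ with coefficients $O_\prec(M^{-1/2})$. Replacing $D$ by $\tilde D$ changes its value by $O_\prec(M^{-1/2})$. Moreover,

$$
\|\tilde D\|^2\sum_iw_i=\|D\|^2-\operatorname{tr}(DD^\top\Delta_1)-\operatorname{tr}(D^\top D\Delta_2)+O_\prec(M^{-1/2}).
$$

Thus $T(F)=W_1+W_2+W_3+O_\prec(M^{-1/2})$, where

$$
W_1=\tfrac12\sum_{i\le M}\big(w_i-\tfrac1M\big)\operatorname{tr}(DD^\top G_i),\qquad
W_2=\tfrac12\sum_{i\le N}\big(w_i-\tfrac1N\big)\operatorname{tr}(D^\top DH_i),
$$

$$
W_3=\tfrac12\sum_{i\le M}w_i\operatorname{tr}(D^\top G_iDH_i).
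$$

The same expansion applies to $2T_1(F)=\sum_iw_i\|D^\top(\mathbf I+\Delta_1)^{-1/2}g_i\|^2-\|D\|^2$ and to $T_2(F)$. Hence $T_a(F)=W_a+O_\prec(M^{-1/2})$ for $a=1,2,3$.

The $W_a$ are centred. Those with different $a$ are uncorrelated, also when formed from different matrices. For a fixed square matrix $\Lambda$, Wick's formula gives

$$
\mathbb E[G_i\Lambda G_i]=\Lambda^\top+(\operatorname{tr}\Lambda)\mathbf I,\qquad
\operatorname{Var}\operatorname{tr}(\Lambda G_i)=\|\Lambda\|^2+\operatorname{tr}(\Lambda^2),
$$

and likewise for $H_i$. In particular,

$$
\mathbb E[\operatorname{tr}(D^\top G_iDH_i)\operatorname{tr}(D'^\top G_iD'H_i)]=(4/\omega)\,\Gamma_3(F,F'). \tag{6}
$$

Together with (5), these identities give $\operatorname{Cov}(W_a(F),W_a(F'))=\Gamma_a(F,F')+O(\ell^3M^{-1/2})$.

*Step 4: the likelihood.* We use $\log\cosh t=t^2/2-t^4/12+O(t^6)$. Since $t_i=O_\prec(M^{-1/4})$, we have $\sum t_i^6=O_\prec(M^{-1/2})$.

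In $\sum t_i^4$, replace $\tilde D$ by $D$, and then replace the sum by its mean. Each replacement costs $O_\prec(M^{-1/2})$. As $\mathbb E(g_i^\top Dh_i)^4=3(\|D\|^4+2\|DD^\top\|^2)=6\Gamma(F)/\omega$, we obtain $\sum t_i^4=6\Gamma(F)+O_\prec(M^{-1/2})$. Therefore

$$
\log L_F=T(F)-\tfrac12\Gamma(F)+O_\prec(M^{-1/2}).
$$

*Step 5: exponential moments.* Each summand of each $W_a$ has $L^2$ norm $O(\sqrt{\ell/M})$. Replace it by zero when its absolute value exceeds $M^{-1/3}$. This changes all means and covariances by $O(N^{-\infty})$.

Let $\mathcal W=\sum_{i\le N}\zeta_i$ be the truncated sum corresponding to $\mathcal T$. The $\zeta_i$ are independent and are $O(M^{-1/3})$, so

$$
\log\mathbb Ee^{\mathcal W}=\sum_i\big\{\mathbb E\zeta_i+\tfrac12\operatorname{Var}\zeta_i+O(M^{-1/3}\mathbb E\zeta_i^2)\big\}=\tfrac12|\mathcal T|^2+o(1).
$$

Let $\mathcal H$ be the event that $w$ is regular, no truncation occurs, and all the errors $O_\prec(M^{-1/2})$ above are at most $M^{-1/4}$. Then $\mathbb P_0(\mathcal H^c)=O(N^{-\infty})$, and $\mathcal T=\mathcal W+o(1)$ on $\mathcal H$.

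For regular $w$ we also have $\mathbb Ee^{2\mathcal W}\le N^C$. By the Cauchy–Schwarz inequality, $\mathcal H^c$ contributes $O(N^{-\infty})$ to $\mathbb Ee^{\mathcal W}$. Integrating over regular $w$ completes the proof. ∎

## Appendix B

**Proof of Theorem 1.** The argument uses $\log M\asymp\log N$ but not $M\le N$. The statements for $Y^\top Y$ therefore follow by transposition.

*Part (a).* Let $\theta$ denote the non-linear parameters. By Lemma 1, we may condition the prior $\mu$ on $\theta$ being generic. This changes it by $o(1)$ in total variation and keeps its density bounded.

Replacing $S$ by $SO$, with $O$ a Haar orthogonal $N\times N$ matrix, does not change the law of $YY^\top$. It thus suffices to show that $\int\bar L_S\,d\mu\to1$ in $L^1(\mathbb P_0)$, where

$$
\bar L_S=\mathbb E_O\exp\{\operatorname{tr}(Y^\top SO)-\|S\|^2/2\}.
$$

For an $N\times N$ matrix $F$ of rank at most $2p$,

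$$
\mathbb E_Oe^{\operatorname{tr}(FO)}\le\exp\{\|F\|^2/(2(N-2p))\}. \tag{7}
$$

To see this, reduce to diagonal $F$ and reveal the first $2p$ columns of $O$ in turn. Each is conditionally uniform on the unit sphere of a subspace of dimension $d>N-2p$. Such a vector $u$ satisfies $\mathbb Ee^{b^\top u}\le e^{\|b\|^2/(2d)}$.

For $I\subset[p]$, let $\Lambda_I=S_IS_I^\top/N$, so that $\|\Lambda_I\|=O(\sqrt{\ell/N})$. Let $\mathcal E_\theta$ be the event that, for all $I$,

$$
\operatorname{tr}(Y^\top\Lambda_IY)\le N\operatorname{tr}\Lambda_I+\operatorname{tr}(S^\top\Lambda_IS)+\ell^{2/3}. \tag{8}
$$

Under $\mathbb P_{SO}$, the first two terms on the right are the mean of the left side, and its variance is $O(\ell)$. So $\mathcal E_\theta$ has probability $1-o(1)$ uniformly. Hence $\tilde L=\int\bar L_S1_{\mathcal E_\theta}\,d\mu$ satisfies $\mathbb E_0\tilde L\to1$. It remains to prove that $\mathbb E_0\tilde L^2\le1+o(1)$.

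Take independent $\theta,\theta'$, with signals $S,S'$. Let $I$ be the set of $k$ such that $\xi_k$ overlaps some $\xi'_j$. Then $\|S^\top S'\|^2/N=\|S_I^\top S'\|^2/N+o(1)$. If $I$ is empty, (7) gives

$$
\mathbb E_0[\bar L_S\bar L_{S'}]=\mathbb E_Oe^{\operatorname{tr}(S^\top S'O)}\le1+o(1).
$$

Otherwise put $\Lambda=\Lambda_I$ and $\Sigma=(\mathbf I+\Lambda)^{-1}$. Gaussian integration gives

$$
\mathbb E_0\big[\bar L_S\bar L_{S'}e^{-\operatorname{tr}(Y^\top\Lambda Y)/2}\big]
=(\det\Sigma)^{N/2}\,e^{-\operatorname{tr}[(\mathbf I-\Sigma)(SS^\top+S'S'^\top)]/2}\,\mathbb E_Oe^{\operatorname{tr}(S^\top\Sigma S'O)} .
$$

By (7) and expansion in $\Lambda$, the logarithm of this quantity is at most

$$
-\frac N2\operatorname{tr}\Lambda+\frac N4\operatorname{tr}\Lambda^2-\frac12\operatorname{tr}(S^\top\Lambda S)-\frac{\|S_I^\top S'\|^2}{2N}+\frac{\|S^\top S'\|^2}{2N}+o(1).
$$

The two terms involving $S'$ cancel up to $o(1)$. Also

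$$
\frac N4\operatorname{tr}\Lambda^2=\sum_{k\in I}\frac{\nu_k^2}{2N}+o(1)\le3(1-\varepsilon)|I|\log M+o(1).
$$

With (8), we obtain $\mathbb E_0[\bar L_S\bar L_{S'}1_{\mathcal E_\theta}]\le M^{3(1-\varepsilon)|I|+o(1)}$. By Lemma 1, a given non-empty $I$ occurs with probability at most $\ell^CM^{-3|I|}$. The non-empty sets therefore contribute $o(1)$ to $\mathbb E_0\tilde L^2$, as required.

*Part (b).* The estimator maximises $\chi_\xi=\|P_M(\xi)Y\|^2-2N$. Here $\chi_\xi+2N$ is non-central chi-square, with $2N$ degrees of freedom and non-centrality $\lambda_\xi=\|P_M(\xi)S\|^2\le(2+o(1))\nu_1$. By [1, Lemma 8.1], for $z>0$,

$$
\mathbb P_S\big(|\chi_\xi-\lambda_\xi|>2\sqrt{(2N+2\lambda_\xi)z}+2z\big)\le2e^{-z}.
$$

At permitted grid points that do not overlap $\xi_1$, we have $\lambda_\xi=o(\nu_1)$. Take $z=3\log M+\sqrt\ell$. With probability tending to one, all these points satisfy

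$$
\chi_\xi\le2\nu_{\rm col}+o(\nu_1)\le(2-c)\nu_1 .
$$

There are at most $\ell^C$ other points. Taking $z=\sqrt\ell$ gives $\chi_\xi=\lambda_\xi+o(\nu_1)$ for all of them. The grid point nearest to $\xi_1$ is permitted, and it has $\lambda_\xi=(2+o(1))\nu_1$.

Hence $\|P_M(\tilde\xi)U_1\|^2\to2$ in probability. The planes spanned by $U_{\tilde\xi}$ and $U_1$ therefore approach each other, and Lemma 2 applies. ∎

## Appendix C

We first record some properties of the kernels $\Gamma_a$. Changing an admissible argument by $O(\kappa\sqrt{\nu_*})$ changes $\Gamma_a$ by $O(\kappa\ell)=o(1)$. Also, $\Gamma_a(F)$ is an increasing function of the singular values of $F$.

If $Q,Q'$ are orthogonal projections and $F'=QF'Q'$, then

$$
\Gamma_1(F,F')=\Gamma_1(QF,F'),\quad\Gamma_2(F,F')=\Gamma_2(FQ',F'),\quad\Gamma_3(F,F')=\Gamma_3(QFQ',F'). \tag{9}
$$

For generic parameters, the following hold up to $o(1)$:

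$$
\begin{gathered}
\Gamma_1(S_K)=\frac1N\sum_{k\in K}\nu_k^2,\qquad\Gamma_2(S_K)=\frac1M\sum_{k\in K}\nu_k^2,\\
\Gamma_3(S_K)=\omega\Big\{2\Big(\sum_{k\in K}\nu_k\Big)^2+\sum_{k\in K}\nu_k^2\Big\},\qquad\Gamma(S,S_K)=\Gamma(S_K).
\end{gathered} \tag{10}
$$

Since $2\omega\nu_*^2=3\log(MN)$, it follows that

$$
\tfrac12\Gamma(S_{[k]})=2\omega\sum_{j\le k}\nu_j(\nu_1+\dots+\nu_j)+o(1)=3\{f(k)+k+o(1)\}\log(MN). \tag{11}
$$

Finally,

$$
|T_3(F)-T_3(F')|^2\ge\tfrac\omega4\|F-F'\|^2\|F+F'\|^2. \tag{12}
$$

Indeed, put $D_\pm=D\pm D'$. By (6), the left side is $\frac\omega4\mathbb E[\operatorname{tr}(D_-^\top G_1D_+H_1)^2]$. By Wick's formula, this expectation equals

$$
\|D_-\|^2\|D_+\|^2+\|D_-^\top D_+\|^2+\|D_-D_+^\top\|^2+(\operatorname{tr}D_-^\top D_+)^2 .
$$

**Lemma 4.** For admissible $S$ there is an event $\mathcal A$, with $\mathbb P_S(\mathcal A)\to1$, such that the following hold. All bounds are uniform in admissible $S$ and $F$, combinations $\mathcal T$, and $z\ge0$.

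(i) $\mathbb P_S\big(\mathcal A,\ \mathcal T\ge\langle\mathcal T,T(S)\rangle+\frac12|\mathcal T|^2+z\big)\le2e^{-z}+O(N^{-\infty})$.

(ii) $\mathbb P_S\big(\mathcal A,\ \mathcal T-\langle\mathcal T,T(S)\rangle\notin[-\ell^{2/3},\ell^{2/3}]\big)=O(e^{-\ell^{1/6}})$.

(iii) $\mathbb P_S\big(\mathcal A,\ \log L_F-T(F)+\frac12\Gamma(F)\notin[-1,1]\big)=O(N^{-\infty})$.

**Proof.** Proposition 1 gives $\mathbb E_0[L_S1_{\mathcal H}]\to1$ and $\mathbb E_0[L_S^21_{\mathcal H}]\le N^C$. Hence $\mathcal A=\{L_S\le N^{C+1}\}$ satisfies $\mathbb P_S(\mathcal A)\ge\mathbb E_0[L_S1_{\mathcal H}]-N^{-1}\to1$.

Write each probability as a $\mathbb P_0$-expectation with weight $L_S1_{\mathcal A}$. The event $\mathcal H^c$ contributes $O(N^{-\infty})$, which proves (iii). On $\mathcal H$, use Markov's inequality and

$$
\mathbb E_0[L_Se^{\mathcal T}1_{\mathcal H}]=\exp\{\langle\mathcal T,T(S)\rangle+\tfrac12|\mathcal T|^2+o(1)\}
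$$

to obtain (i). Applying (i) to $\pm\ell^{-1/2}\mathcal T$ gives (ii). ∎

**Proof of Theorem 3.** We may suppose that $r<p$. Let $\theta$ collect the random parameters. As in Appendix B, condition the prior $\mu$ on the whole configuration being generic.

For $K\subset\{r+1,\dots,p\}$, put $S^K=S_{[r]}+S_K$ and $L^K=L_{S^K}$. Among sets of a given size, (10) is largest for the strongest components. So (11) and Assumption 3 give $c\in(0,1)$ such that, for large $N$,

$$
\tfrac12\{\Gamma(S^K)-\Gamma(S^\emptyset)\}\le3(1-c)|K|\log(MN),\qquad\nu_{r+1}^2\le(1-c)\nu_*^2. \tag{13}
$$

The second inequality uses $x_{r+1}^2\le x_{r+1}(x_1+\dots+x_{r+1})<1$.

Let $\mathcal E_\theta$ be the event that $|\log L^K-\frac12\Gamma(S^K)|\le2\ell^{2/3}$ for every $K$. By Lemma 4 and (10), $\mathbb P_S(\mathcal E_\theta)\to1$ uniformly. Thus $\tilde L=\int L_S1_{\mathcal E_\theta}\,d\mu$ is within $o(1)$ of $\int L_S\,d\mu$ in $L^1(\mathbb P_0)$. By the Cauchy–Schwarz inequality,

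$$
(\mathbb E_0|\tilde L-L^\emptyset|)^2\le\mathbb E_0[\tilde L^2/L^\emptyset]-2\mathbb E_0\tilde L+1 .
$$

It suffices to show that the mean of

$$
m(\theta,\theta')=\mathbb E_0\big[L_SL_{S'}(L^\emptyset)^{-1}1_{\mathcal E_\theta\cap\mathcal E_{\theta'}}\big]
$$

over independent $\theta,\theta'$ is at most $1+o(1)$.

Let $I$ be the set of $k>r$ such that $\xi_k$ overlaps some $\xi'_j$ with $j>r$. Define $J$ in the same way from the $\eta_k$, and put $K=I\cap J$.

On $\mathcal E_\theta\cap\mathcal E_{\theta'}$ we have $L_SL_{S'}/L^K\le N^C$. Apply Proposition 1 to $T(S)+T(S')-T(S^K)$, and use $\Gamma(S,S^K)=\Gamma(S^K)+o(1)$. This gives

$$
\mathbb E_0\Big[\frac{L_SL_{S'}}{L^K}1_{\mathcal E_\theta\cap\mathcal E_{\theta'}}\Big]\le\exp\{\Gamma(S,S')-\Gamma(S^K,S')+o(1)\}+O(N^{-\infty}). \tag{14}
$$

We bound the three parts of the exponent. First,

$$
\Gamma_1(S,S')-\Gamma_1(S^K,S')=\frac1{2N}\sum_{k\in I\setminus K}\sum_{j>r}\nu_k\nu_j\|U_k^\top U'_j\|^2+o(1)\le|I\setminus K|\frac{\nu_{r+1}^2}N+o(1),
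$$

because $\sum_j\|U_k^\top U_j'\|^2\le2+O(\kappa)$. In the same way, the $\Gamma_2$ part is at most $|J\setminus K|\nu_{r+1}^2/M+o(1)$.

For the third part, let $Q,Q'$ project on the spans of all the $U_j'$ and all the $V_j'$. If $k>r$ and $k\notin K$, then $\|QS_kQ'\|=O(\kappa\sqrt{\nu_*})$. By (9), the $\Gamma_3$ part is $o(1)$.

If $I=J=\emptyset$, we obtain $m(\theta,\theta')\le1+o(1)$. In the other cases we also use $L^K/L^\emptyset\le(MN)^{3(1-c)|K|}N^{o(1)}$, which holds on $\mathcal E_\theta$. Together with (1), (13) and (14), this gives

$$
m(\theta,\theta')\le(M^{|I|}N^{|J|})^{3(1-c)}N^{o(1)} .
$$

By Lemma 1, a given pair $(I,J)$ occurs with probability at most $\ell^C(M^{|I|}N^{|J|})^{-3}$. These cases therefore contribute $o(1)$. ∎

**Proof of Theorem 4.** Put $S_k=0$ and $\nu_k=x_k=0$ for $k>p$. The extended function $f$ still has the unique maximiser $r$. Define

$$
\Phi(i,j)=\tfrac12\{\Gamma_1(S_{[i]})+\Gamma_2(S_{[j]})+\Gamma_3(S_{[\min(i,j)]})\}-3i\log M-3j\log N .
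$$

*Step 1: the maximum of $\Phi$.* We claim that, for $0\le i,j\le q_0$ and large $N$,

$$
\Phi(i,j)\le\Phi(r,r)-c\ell\quad\text{unless }i=j=r. \tag{15}
$$

For $i=j$, this follows from (11). The same formula shows that

$$
a_k:=\Phi(k,k)-\Phi(k-1,k-1)\ge2\omega\nu_k^2-3\log(MN)-o(1).
$$

For $i>j$, we have $\Phi(i,j)=\Phi(j,j)+\sum_{j<k\le i}b_k+o(1)$, where $b_k=\nu_k^2/(2N)-3\log M$. If $\nu_k^2\ge4N\log M$, then

$$
a_k-b_k\ge2\nu_k^2/M-3\ell-o(1)\ge5\ell-o(1).
$$

Otherwise $b_k\le-\log M$. The indices of the first kind come first, since $\nu_k$ is non-increasing. Replace $b_k$ by $a_k$ for these indices and drop the other terms. This gives $\Phi(i,j)\le\Phi(k,k)-\log M+o(1)$ for some $k$, and (15) follows.

For $j>i$, use $b_k=\nu_k^2/(2M)-3\ell$. If $\nu_k^2\ge4M\ell$, then $a_k-b_k\ge3\ell-o(1)$. Otherwise $b_k\le-\ell$. The same argument applies.

*Step 2: a rank bound.* Let $F$ be admissible and of rank at most $2m$. Let $Q,Q'$ project on its column and row spaces, and put $S^{(1)}=QS$, $S^{(2)}=SQ'$, $S^{(3)}=QSQ'$. These matrices have rank at most $2m$, and their singular values are dominated by those of $S$. The squared singular values of $S$ are $\nu_1,\nu_1,\nu_2,\nu_2,\dots$, up to $O(\kappa\nu_*)$. By (9),

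$$
\Gamma_a(S,F)-\tfrac12\Gamma_a(F)=\tfrac12\Gamma_a(S^{(a)})-\tfrac12|T_a(S^{(a)})-T_a(F)|^2\le\tfrac12\Gamma_a(S_{[m]})+o(1). \tag{16}
$$

*Step 3: a bound for all candidates.* Say that a candidate $F$ of order $q$ has *type* $(q,i,j)$ if $i$ of its parameters $\xi$ and $j$ of its parameters $\eta$ overlap true ones. By Lemma 1, there are at most $\ell^CM^{3(q-i)}N^{3(q-j)}$ candidates of this type.

Let $\Pi,\Pi'$ project on the spans of $U_1,\dots,U_p$ and $V_1,\dots,V_p$. Put

$$
T^\parallel=T_1(\Pi F)+T_2(F\Pi')+T_3(\Pi F\Pi'),\qquad T^\perp=T(F)-T^\parallel .
$$

By (9), $T^\perp$ is orthogonal to both $T^\parallel$ and $T(S)$. With probability tending to one, the following hold for all candidates:

$$
\begin{aligned}
\log L_F&=\big(T^\parallel-\tfrac12|T^\parallel|^2\big)+\big(T^\perp-\tfrac12|T^\perp|^2\big)+O(1),\\
T^\perp-\tfrac12|T^\perp|^2&\le3(q-i)\log M+3(q-j)\log N+\ell^{2/3},\\
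T^\parallel&=\langle T^\parallel,T(S)\rangle+O(\ell^{2/3}).
\end{aligned}
$$

The first two lines follow from Lemma 4(iii) and (i) by union bounds.

For the third line, note that $T_a(F)-\Gamma_a(F,S)$ is linear in $FF^\top$, $F^\top F$ or $F\otimes F$, according as $a=1,2,3$. For the projected matrices, these objects lie in fixed spaces of bounded dimension. By polarisation in orthonormal bases, they are linear combinations, with bounded coefficients, of their values at a bounded number of fixed admissible matrices. Apply Lemma 4(ii) to those matrices.

Dropping the components that do not overlap changes $\Pi F$, $F\Pi'$ and $\Pi F\Pi'$ by $O(\kappa\sqrt{\nu_*})$. It leaves ranks at most $2i$, $2j$ and $2\min(i,j)$ respectively. By (16), the criterion (4) at $F$ is therefore at most

$$
\Phi(i,j)-q\ell^{3/4}+O(\ell^{2/3}). \tag{17}
$$

There are at most $\ell^C$ candidates of type $(r,r,r)$. By Lemma 4, with probability tending to one they all satisfy

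$$
\log L_F=\Gamma(S,F)-\tfrac12\Gamma(F)+O(\ell^{2/3}). \tag{18}
$$

Rounding the parameters of $S_{[r]}$ gives such a candidate within $O(\kappa\sqrt{\nu_*})$ of $S_{[r]}$. Its criterion value is $\Phi(r,r)-r\ell^{3/4}+O(\ell^{2/3})$. Comparison with (15) and (17) shows that $\hat S$ has $i=j=r$, so that $\hat q\ge r$. The term $q\ell^{3/4}$ then forces $\hat q=r$.

*Step 4: the fitted signal.* Let $r\ge1$. The same comparison and (18) give

$$
\Gamma(S,\hat S)-\tfrac12\Gamma(\hat S)\ge\tfrac12\Gamma(S_{[r]})-o(\ell).
$$

So (16), with $F=\hat S$ and $m=r$, is an equality up to $o(\ell)$ for each $a$. Take $a=3$, and use (12) and $\omega\nu_*^2\asymp\ell$. We find

$$
\|QSQ'\|^2\ge\|S_{[r]}\|^2-o(\nu_*),\qquad\|\hat S-QSQ'\|\,\|\hat S+QSQ'\|=o(\nu_*). \tag{19}
$$

Assumption 3 gives $x_r(x_1+\dots+x_r)>1>x_{r+1}(x_1+\dots+x_{r+1})$, so $x_r>x_{r+1}$. Now

$$
\|QSQ'\|^2\le\|QS\|^2=\sum_k\nu_k\|QU_k\|^2+o(\nu_*),
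$$

where $\|QU_k\|^2\le2$ and $\sum_k\|QU_k\|^2\le2r+o(1)$. The gap $x_r>x_{r+1}$ and (19) force $\|QU_k\|^2\to2$ for $k\le r$, and $\|QU_k\|\to0$ for $k>r$. The same holds for $Q'V_k$. Hence $QSQ'=S_{[r]}+o(\sqrt{\nu_*})$, and (19) gives $\hat S=\pm S_{[r]}+o(\sqrt{\nu_*})$.

*Step 5: the fitted parameters.* By Step 4, the range of $Q$ has dimension $2r$ and approaches the span of $U_1,\dots,U_r$. This range lies in the span of the $2r$ columns of $U_{\hat\xi_1},\dots,U_{\hat\xi_r}$, so it equals that span. Lemma 2 therefore applies to each $\hat\xi_j$, and likewise to each $\hat\eta_j$.

For each $k\le r$, we have $|\operatorname{tr}(\hat S^\top S_k)|\asymp\nu_*$. So some fitted component overlaps both $\xi_k$ and $\eta_k$. A fitted $\xi$ overlaps at most one true $\xi_k$, and there are $r$ fitted components. This correspondence is thus a bijection, and Lemma 2 gives the stated convergence. ∎
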